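\documentclass[12pt]{amsart}
\usepackage[margin=22mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand\norm[1]{\left\lVert#1\right\rVert}
\newcommand\abs[1]{\left\lvert#1\right\rvert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\begin{document}

\title{An error-correcting Kolmogorov--Arnold theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Kolmogorov--Arnold representation theorem expresses any continuous function of $n>1$ variables through a hidden layer of $2n+1$ neurons.
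We ask how many neurons are needed for the representation to stay exact when an adversary translates $s$ unknown neurons by unknown and unbounded amounts.
The final sum is replaced by a ``decoder'' that depends neither on the function nor on the attack.
For piecewise linear decoders, and more generally for o-minimal ones, we prove that the answer is $2s+\Theta\bigl(n\log(2+s/n)\bigr)$.
The upper bound comes from Kolmogorov--Arnold representations whose summands always form a word of a fixed linear code.
The lower bound holds for arbitrary continuous ``inner'' maps.
The logarithm disappears for decoders that are only required to be $C^r$: then $2n+2s+r+1$ neurons suffice.
For generic ``inner'' functions, we also show that representations by maximum distance separable codes exist exactly when the corresponding neighbourly centrally symmetric polytopes do.
\end{abstract}

\maketitle

\section{History and introduction}

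Hilbert's 13th problem asks whether certain functions of three variables are superpositions of functions of fewer variables.
In the continuous setting it was settled by Kolmogorov and Arnold \cite{Arnold57,Kolmogorov57}: functions of one variable and addition are enough.
The resulting Kolmogorov--Arnold representation theorem (KART; Theorem~\ref{t:kart}) uses $2n+1$ summands for a function of $n$ variables, and Sternfeld \cite{Sternfeld85} showed that no smaller number works.
KART was later read as a statement about neural networks \cite{HechtNielsen87}, each summand being a hidden neuron, and this reading underlies Kolmogorov--Arnold Networks \cite{KAN}.

Dzhenzher and Freedman \cite{DF} began the study of KART under attacks on the hidden layer.
They overcame countable families of homeomorphisms; see \cite{Dz-disc} for discontinuous functions.
As they point out, their model differs from that of coding theory, because the attack is revealed before the ``outer'' function is chosen.
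Dzhenzher \cite{Dz-bounded} took the step to an \emph{unknown} attack, namely a bounded translation of the hidden layer.
His representation is approximate, and the bound on the translation must be supplied in advance; he asked whether either limitation can be removed.
In \cite{Dz-random} he obtained exactness almost everywhere, with Borel ``outer'' functions, for random translations having a known singular law.

As long as the size of a translation is measured in the max-metric, neither limitation can be removed (see Section~\ref{s:discuss}).
Here we measure it as coding theory does, by the number $s$ of non-zero coordinates, and we allow a fixed decoder in place of the final sum.
Then both limitations disappear, and the problem is to find the price in neurons.
Von Neumann's majority vote \cite{vonNeumann} gives a first answer: the median of $2s+1$ copies of KART uses $(2s+1)(2n+1)$ neurons.
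We know of no earlier improvement on this.
The theory of coded computing treats a related model, in which each worker evaluates a multivariate function; there recovery is exact for polynomials \cite{LCC} and approximate for general functions \cite{Moradi}.

The Singleton bound for codes suggests that $2n+1+2s$ neurons should be enough.
We prove that this is so with a suitable continuous decoder.
In contrast, for piecewise linear decoders, and for all decoders given by finite networks with the usual activations, we prove that the least number of neurons is $2s+\Theta\bigl(n\log(2+s/n)\bigr)$.
The logarithm is the one familiar from compressed sensing.
The reason is that, for generic ``inner'' functions, a linear output layer represents all continuous maps if and only if it has, up to scaling, the null space property of order~$n$.

Section~\ref{s:defs} contains the definitions and statements; the main result is Theorem~\ref{t:main}.
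Sections~\ref{s:code} and~\ref{s:lower} prove its two halves, and Section~\ref{s:main} puts them together.
Section~\ref{s:smooth} treats $C^r$ decoders, and Section~\ref{s:generic} proves the criterion for generic ``inner'' functions.
Sections~\ref{s:discuss} and~\ref{s:concl} contain comments and open questions.

\section{Background and main results}\label{s:defs}

Throughout, $n>1$ is an integer, $I:=[0,1]$ and $[m]:=\{1,\ldots,m\}$.
We write $\abs{\cdot}_\infty$ and $\abs{\cdot}_1$ for the usual norms of vectors, $\norm{\cdot}$ for the sup-norm of functions, and $v_S:=(v_i)_{i\in S}$.
A vector is \emph{$s$-sparse} if it has at most $s$ non-zero coordinates.

An ``inner'' matrix is a continuous map $\phi=(\phi_{j,i})\colon I\to\R^{n\times m}$.
It defines the hidden layer $\Phi\colon I^n\to\R^m$ by
\[
    \Phi_i(x):=\sum_{j=1}^n\phi_{j,i}(x_j).
\]
``Outer'' functions $g_1,\ldots,g_m\colon\R\to\R$ are always continuous, and their \emph{output vector} is
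\[
    y(x):=\bigl(g_1(\Phi_1(x)),\ldots,g_m(\Phi_m(x))\bigr).
\]

\begin{theorem}[Kolmogorov, Arnold; 1957]\label{t:kart}
    For $m=2n+1$ there is an ``inner'' matrix such that every continuous $f\colon I^n\to\R$ equals $\sum_i g_i\circ\Phi_i$ for suitable ``outer'' functions.
\end{theorem}

The result on unknown translations from \cite{Dz-bounded} reads, in abridged form, as follows; $\omega_f$ is the modulus of continuity of $f$.

\begin{theorem}[Dzhenzher; 2026]\label{t:dz}
    Given $m>n$, $C>0$ and $0<\gamma<1/m$, one can choose an ``inner'' matrix so that every continuous $f\colon I^n\to\R$ has an ``outer'' function $g$ with
    \[
        \Bigl|f(x)-\sum_{i=1}^m g(\Phi_i(x)+t_i)\Bigr|\leq\omega_f(\gamma(m-1))+\frac{n}{m-n}\norm{f}
    \]
    for all $x\in I^n$ and $t\in[-C,C]^m$.
\end{theorem}

We say that $f$ has an \emph{$s$-tolerant representation} with hidden layer $\Phi$ and ``decoder'' $D\colon\R^m\to\R$ if there are ``outer'' functions such that
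\begin{equation}\label{eq:tolerant}
    f(x)=D\bigl(g_1(\Phi_1(x)+t_1),\ldots,g_m(\Phi_m(x)+t_m)\bigr)
\end{equation}
for all $x\in I^n$ and all $s$-sparse $t\in\R^m$.

Fix an o-minimal expansion of the real field \cite{vdD}, and call a set or a function \emph{tame} if it is definable in it.
The reader may take ``tame'' to mean ``semialgebraic''.
By Wilkie's theorem \cite{Wilkie}, one may also include every finite network built from arithmetic operations, comparisons, $\exp$ and $\log$.
Tame functions need not be continuous.

Let $M(n,s)$ be the least $m$ for which there are an ``inner'' matrix and a tame ``decoder'' giving an $s$-tolerant representation of every continuous $f\colon I^n\to\R$.

\begin{theorem}\label{t:main}
    There is an absolute constant $C$ such that for all $n>1$ and $s\geq0$
    \[
        2s+\frac{n}{18}\ln\Bigl(2+\frac sn\Bigr)\leq M(n,s)\leq 2s+Cn\ln\Bigl(2+\frac sn\Bigr).
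    \]
    Moreover, $M(2,s)=2s+\log_2s+O(\log\log s)$ as $s\to\infty$.
    The upper bounds are attained with a piecewise linear ``decoder'' and a single ``outer'' function.
\end{theorem}

Both halves follow from stronger statements.
A $k$-dimensional subspace $V\subset\R^m$ is a \emph{maximum distance separable (MDS) code} if its vectors are determined by any $k$ of their coordinates.
A non-zero subspace $K\subset\R^m$ is \emph{$n$-spread} if
\[
    \sum_{i\in S}\abs{u_i}<\sum_{i\notin S}\abs{u_i}
    \quad\text{for all}\quad u\in K\setminus\{0\},\quad S\subset[m],\quad \abs{S}\leq n.
\]
This is the null space property of compressed sensing \cite{CT,Donoho,CDD}.
An $n$-spread subspace of codimension $h$ in $\R^m$ exists if and only if there is an $n$-neighbourly centrally symmetric $h$-polytope with $2m>2h$ vertices \cite[Lemma~3.1]{LN}.

\begin{theorem}\label{t:code}
    Suppose that $\R^m$ contains an $n$-spread subspace of codimension $k-1$. Then \\
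    there exist an ``inner'' matrix and an MDS code $V\subset\R^m$ of dimension $k$ such that \\
    for any continuous $f\colon I^n\to\R$ \\
    there exists a uniformly continuous $g\colon\R\to\R$ such that for all $x\in I^n$
    \[
        f(x)=\sum_{i=1}^m g(\Phi_i(x))
        \quad\text{and}\quad
        \bigl(g(\Phi_1(x)),\ldots,g(\Phi_m(x))\bigr)\in V.
    \]
\end{theorem}

Thus $f$ is a fixed linear combination of \emph{any} $k$ of its $m$ summands.
In the lower bound, the hidden layer need not have the additive form, and the ``decoder'' may have parameters fitted to $f$.

\begin{theorem}\label{t:lower}
    Let $\Phi\colon I^n\to\R^m$ be any continuous map, let $D\colon\R^q\times\R^m\to\R$ be tame, let $s\geq0$, and put $k:=m-2s$.
    Let $\Fcal\subset C(I^n)$ consist of the functions having an $s$-tolerant representation with hidden layer $\Phi$ and ``decoder'' $D(\theta,\cdot)$ for some $\theta\in\R^q$. \\
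    If $\Fcal$ is not meagre, then
    \[
        k\geq n\quad\text{and}\quad k\geq\frac{n}{17}\ln\frac mn.
    \]
    If in addition $n=2$, then $m\leq k(2^{k-1}+2)$.
\end{theorem}

Tameness cannot be replaced here by any fixed finite smoothness.

\begin{theorem}\label{t:smooth}
    Let $r,s\geq0$ be integers and $m=2n+2s+r+1$. Then \\
    there exist an ``inner'' matrix and a ``decoder'' $D\in C^r(\R^m)$ such that \\
    any continuous $f\colon I^n\to\R$ has an $s$-tolerant representation with $g_1=\ldots=g_m$.
\end{theorem}

For generic ``inner'' matrices, the linear problem has an exact answer.

\begin{theorem}\label{t:generic}
    Let $m>n$. Every matrix from a certain residual subset of $C(I,\R^{n\times m})$ has the following two properties.
    \begin{enumerate}
        \item[(a)] Let $A$ be any real $d\times m$ matrix of rank $d\geq1$.
        Every continuous $F\colon I^n\to\R^d$ equals $Ay$ for some output vector $y$ if and only if the columns of $A$ can be multiplied by positive numbers so that its row space becomes $n$-spread.
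        \item[(b)] Let $k\in[m]$.
        There is a $k$-dimensional MDS code $V$ such that every continuous $f\colon I^n\to\R$ equals $\sum_iy_i$ for some output vector $y\colon I^n\to V$ if and only if $\R^m$ contains an $n$-spread subspace of codimension $k-1$.
    \end{enumerate}
\end{theorem}

Finally, $d$ functions can share one hidden layer much more economically than by $d$ separate applications of KART.

\begin{corollary}\label{c:vector}
    Let $m$ be the least number for which there are an ``inner'' matrix and a $d\times m$ matrix $A$ such that every continuous $F\colon I^n\to\R^d$ equals $Ay$ for some output vector~$y$.
    Then $m=d+\Theta\bigl(n\ln(2+d/n)\bigr)$, with absolute constants.
\end{corollary}

\section{Proof of Theorem~\ref{t:code}}\label{s:code}

We first choose the ``inner'' matrix, then the ``outer'' functions, and then the code.

The ``inner'' matrix is the classical one \cite{Hedberg,Kahane}; we use the terminology of \cite{DF,Dz-bounded}.
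For a step $\gamma>0$, the \emph{red segments} of rank $i\in[m]$ are the components of
\[
    I\setminus\bigcup_{l\in\Z}\bigl(\gamma(ml+i),\gamma(ml+i+1)\bigr),
\]
and a \emph{red solid} of rank $i$ is a product of $n$ red segments of rank $i$.
Red solids have diameter less than $\gamma m$ in the max-metric.
The removed intervals of different ranks are disjoint.
Hence \emph{each point of $I^n$ lies in a red solid of rank $i$ for all but at most $n$ ranks $i$}.
In each red solid $R$ fix a point $x_R$.

Call a step $\gamma$ \emph{admissible} for $\phi$ if, for every $i$, the images $\Phi_i(R)$ of the red solids of rank $i$ are pairwise disjoint.
Call $\phi$ \emph{separating} if it has arbitrarily small admissible steps.

\begin{lemma}\label{l:separating}
    Separating matrices form a residual subset of $C(I,\R^{n\times m})$.
\end{lemma}

\begin{proof}
    It suffices to show that for each $\eta>0$ the matrices with an admissible step $\gamma<\eta$ form an open dense set.
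    Openness follows from the compactness of red solids.
    Given $\phi$, take $\gamma$ small and approximate each $\phi_{j,i}$ by a piecewise linear function that is constant on the red segments of rank $i$, all the constants being rationally independent.
    The new $\Phi_i$ takes distinct constant values on the red solids of rank $i$.
\end{proof}

\begin{lemma}\label{l:iteration}
    Let $\phi$ be separating and let $K\subset\R^m$ be $n$-spread.
    For any continuous $Y\colon I^n\to\R^m$ there is an output vector $y$ such that $Y(x)-y(x)\in K^\perp$ for all $x$.
\end{lemma}

\begin{proof}
    By compactness, there is $\lambda<1/2$ such that $\abs{u_S}_1\leq\lambda\abs{u}_1$ for $u\in K$ and $\abs{S}\leq n$.
    Take $\varepsilon>0$ with $\mu:=2\lambda+\varepsilon<1$.
    Consider the seminorm
    \[
        N(z):=\min_{v\in K^\perp}\abs{z-v}_\infty=\max\{\langle u,z\rangle : u\in K,\ \abs{u}_1\leq1\};
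    \]
    the equality is the Hahn--Banach theorem.
    We have $N(z)\leq\abs{z}_\infty$ for all $z$, and $N(z)\leq\lambda\abs{z}_\infty$ for $n$-sparse $z$.

    Suppose that $N(Y(x))<\beta$ for all $x$.
    We claim that there are $g_i$ with $\norm{g_i}\leq\beta$ and $N(Y(x)-y(x))<\mu\beta$ for all $x$.
    Near any point of $I^n$, the inequality $\abs{Y-v}_\infty<\beta$ holds with a constant vector $v\in K^\perp$.
    A partition of unity gives a continuous $v\colon I^n\to K^\perp$ for which it holds everywhere.
    Subtracting $v$ does not affect $N$, so we may assume that $\abs{Y(x)}_\infty<\beta$ for all $x$.

    Take an admissible step so small that every $Y_i$ varies by less than $\varepsilon\beta$ on red solids.
    For each red solid $R$ of rank $i$ put $g_i:=Y_i(x_R)$ on $\Phi_i(R)$, and extend $g_i$ continuously with $\norm{g_i}\leq\beta$.
    At any $x$, all but at most $n$ coordinates of $Y(x)-y(x)$ are less than $\varepsilon\beta$ in absolute value, and the others are less than $2\beta$.
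    So $N(Y(x)-y(x))<\varepsilon\beta+2\lambda\beta$, as claimed.

    Apply the claim to $Y$, then to $Y-y$, and so on.
    The ``outer'' functions obtained at the successive stages are bounded by $\beta,\mu\beta,\mu^2\beta,\ldots$
    Their sums are therefore continuous, and the output vector $y$ of these sums satisfies $N(Y-y)\equiv0$.
\end{proof}

Now let $\phi$ be any separating matrix, and let $K$ be $n$-spread of codimension $k-1$; clearly $2\leq k\leq m$.
Take an $m\times k$ matrix whose first $k-1$ columns span $K^\perp$, and let $V$ be its column space.
Being $n$-spread is an open condition on $K$.
So, after a small perturbation, we may assume that all maximal minors of this matrix, and of its first $k-1$ columns, are non-zero.
Then $V$ is an MDS code containing $K^\perp$, and $K^\perp$ contains no coordinate vector.
Hence $K$ lies neither in $V^\perp$ nor in a coordinate hyperplane.
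Choose $a\in K\setminus V^\perp$ with all $a_i\neq0$, and $v\in V$ with $\langle a,v\rangle=1$.

Given $f$, apply Lemma~\ref{l:iteration} to $Y:=fv$.
We get $y(x)\in f(x)v+K^\perp\subset V$ and $\langle a,y(x)\rangle=f(x)$.
Replace $g_i$ by $a_ig_i$, and $V$ by the MDS code $\{(a_iz_i)_i : z\in V\}$, which does not depend on $f$.
Now $f=\sum_iy_i$ and $y(I^n)\subset V$.

Finally, adding constants to the functions $\phi_{1,i}$ makes the segments $\Phi_i(I^n)$ pairwise disjoint and keeps $\phi$ separating.
The restrictions of the $g_i$ to these segments then extend to one compactly supported continuous function $g$.
This proves Theorem~\ref{t:code}. \qed

\section{Proof of Theorem~\ref{t:lower}}\label{s:lower}

We encode all the representations in one tame set and replace a piece of it by a linear space of dimension at most $k$ (Lemmas~\ref{l:linear} and~\ref{l:model}).
Dimension theory shows that many groups of neurons vary independently (Lemma~\ref{l:good}).
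A volume estimate then shows that this is impossible when $k$ is small.

For $\xi=(\theta,\alpha,\beta)\in\R^q\times\R^m\times\R^m$ put $P_\xi:=\prod_i[\alpha_i,\beta_i]$.
Let $Z$ be the set of triples $(\xi,y_0,y)$ such that $y\in P_\xi$ and
\[
    D(\theta,y')=y_0\quad\text{whenever $y'\in P_\xi$ and $y'-y$ is $s$-sparse}.
\]
This set is tame.
If two vectors of $P_\xi$ differ in at most $2s$ coordinates, then some vector of $P_\xi$ differs from each of them in at most $s$ coordinates.
Therefore
\begin{equation}\label{eq:determined}
    (\xi,y_0,y),\,(\xi,y_0',y')\in Z\ \text{ and }\ y-y'\text{ is $2s$-sparse}\quad\Longrightarrow\quad y_0=y_0'.
\end{equation}

For each $f\in\Fcal$ fix a representation, with parameter $\theta$ and output vector $y^f$.
Define $\xi^f=(\theta,\alpha,\beta)$ by $[\alpha_i,\beta_i]:=y_i^f(I^n)$.
A translation of the $i$-th neuron can produce any value in this segment, so
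\[
    z^f(x):=\bigl(\xi^f,f(x),y^f(x)\bigr)\in Z\quad\text{for all}\quad x\in I^n.
\]
If $\Phi(x)-\Phi(x')$ is $2s$-sparse, then $f(x)=f(x')$ for all $f\in\Fcal$ by~\eqref{eq:determined}, and thus $x=x'$ because $\Fcal$ is not meagre.
Hence $k\geq1$ and
\begin{equation}\label{eq:injective}
    \Phi_T\colon I^n\to\R^T\ \text{ is injective whenever }\ T\subset[m],\ \abs{T}=k.
\end{equation}
In particular, $k\geq n$.

The point of the next lemma is that the error in each coordinate is small relative to that same coordinate.
This is needed because different neurons may work at very different scales.

\begin{lemma}\label{l:linear}
    Let $Z\subset\R^N$ be tame and $\varepsilon>0$.
    Then $Z$ is a countable union of compact sets $Z'$, each having a linear subspace $E\subset\R^N$ with the following properties.
    \begin{enumerate}
        \item[(a)] For any $z,z'\in Z'$ there is $v\in E$ such that $|v_j-(z_j-z_j')|\leq\varepsilon|z_j-z_j'|$ for all $j\in[N]$.
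        \item[(b)] If $P\subset[N]$ and the coordinate $z_j$ is determined on $Z$ by $z_P$, then $v_P=0$ implies $v_j=0$ for $v\in E$.
    \end{enumerate}
\end{lemma}

\begin{proof}
    First, $Z$ is a finite union of embedded $C^1$ submanifolds on each of which every coordinate projection $z\mapsto z_P$ has constant rank.
    Indeed, $Z$ is a finite union of $C^1$ cells \cite[Chapter~7]{vdD}.
    On a cell, the ranks are tame functions with finitely many values, so they are locally constant outside a relatively closed tame set of smaller dimension.
    Split the complement of this set according to the ranks, and treat the set itself by induction on dimension.

    Let $\Sigma$ be one of these submanifolds, $z^*\in\Sigma$, and $E:=T_{z^*}\Sigma$.
    By the constant rank theorem, $\{z\in\Sigma : z_P=z_P^*\}$ is a submanifold whose tangent space at $z^*$ is $\{v\in E : v_P=0\}$.
    This gives~(b).
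    We show that (a) holds on a compact neighbourhood $Z'$ of $z^*$ in $\Sigma$; countably many such neighbourhoods cover $\Sigma$.

    Suppose that the coordinates indexed by $P$ are linearly independent on $E$, and that the $j$-th coordinate, $j\notin P$, is their linear combination $v_j=\ell_{P,j}(v_P)$ on $E$.
    Extend $P$ to a maximal independent set $P'$.
    Then $z_{P'}$ is a chart of $\Sigma$ near $z^*$.
    The projection to $P\cup\{j\}$ has rank $\abs{P}$ everywhere on $\Sigma$, so in this chart $z_j$ has zero derivatives in the directions $P'\setminus P$.
    Thus near $z^*$ it is a $C^1$ function of $z_P$ alone, with differential $\ell_{P,j}$ at $z_P^*$.
    If $Z'$ is small enough, then for all of the finitely many such pairs $(P,j)$
    \begin{equation}\label{eq:taylor}
        |z_j-z_j'-\ell_{P,j}(z_P-z_P')|\leq\varepsilon\abs{z_P-z_P'}_\infty\quad\text{for}\quad z,z'\in Z'.
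    \end{equation}
    For $P=\varnothing$ this says that $z_j$ is constant.

    Given $z,z'\in Z'$, go through the coordinates in non-decreasing order of $|z_j-z_j'|$, and keep those that are linearly independent on $E$ of the ones kept before.
    Let $v\in E$ be the vector that agrees with $z-z'$ in the kept coordinates.
    For any other $j$, apply~\eqref{eq:taylor} to the set $P$ of coordinates kept before $j$, and use $\abs{z_P-z_P'}_\infty\leq|z_j-z_j'|$.
\end{proof}

In the rest of this section, a \emph{cube} is a closed axis-parallel $n$-dimensional cube in $I^n$ with rational vertices.
We write $\osc_Wf:=\sup_Wf-\inf_Wf$.

\begin{lemma}\label{l:model}
    For any $\kappa\in(0,1)$ there exist a cube $W$, a set $\Lambda\subset[m]$ with $\abs{\Lambda}\geq m-k+1$, and a subspace $V\subset\R^\Lambda$ with $\dim V\leq k$ such that the following holds.
    If $S\subset\Lambda$ and $\Phi_S(W)$ has non-empty interior in $\R^S$, then for any signs $\sigma\in\{\pm1\}^S$ there is $v\in V$ with
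    \[
        \abs{v}_\infty\leq1\quad\text{and}\quad\sigma_iv_i\geq\kappa\quad\text{for all}\quad i\in S.
    \]
\end{lemma}

\begin{proof}
    Take $\varepsilon\in(0,1/2)$ with $(1-\varepsilon)(1-2\varepsilon)\geq\kappa(1+\varepsilon)^2$, and apply Lemma~\ref{l:linear} to $Z$.

    \emph{Step 1: a linear space.}
    For each $f\in\Fcal$, the countably many closed sets $(z^f)^{-1}(Z')$ cover $I^n$, so one of them contains a cube.
    There are countably many cubes.
    Hence there are a cube $U$ and a piece $Z'$, with subspace $E$, such that
    \[
        \Fcal':=\{f\in\Fcal : z^f(U)\subset Z'\}
    \]
    is not meagre.
    The closure of $\Fcal'$ contains a closed ball, say with centre $f^*$ and radius $\delta>0$.

    Put $V_0:=\{(v_0,v)\in\R\times\R^m : (0,v_0,v)\in E\}$.
    The parameter $\xi^f$ does not depend on $x$.
    So, by~(a), for $f\in\Fcal'$ and $x,x'\in U$,
    \begin{equation}\label{eq:chord}
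        \begin{gathered}
        \text{the vector $\bigl(f(x)-f(x'),\,y^f(x)-y^f(x')\bigr)$ becomes a vector of $V_0$}\\
        \text{after its coordinates are multiplied by suitable factors from $[1-\varepsilon,1+\varepsilon]$.}
        \end{gathered}
    \end{equation}
    Regard $v_0,\ldots,v_m$ as linear forms on $V_0$.
    The form $v_0$ is non-zero, since some $f\in\Fcal'$ is non-constant on $U$.
    By~\eqref{eq:determined} and~(b), it is a combination of any $k$ of $v_1,\ldots,v_m$.
    So we can choose a basis of $V_0^*$ among $v_1,\ldots,v_m$.
    Delete a member of this basis that occurs in the expansion of $v_0$.
    The span of the remaining members does not contain $v_0$, so there are fewer than $k$ of them.
    Thus $\dim V_0\leq k$.

    \emph{Step 2: oscillations.}
    Choose $f^\nu\in\Fcal'$, $\nu=1,2,\ldots$, within $1/\nu$ of the functions $f^*(x)+\delta\sin(\nu x_1)$.
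    Then $\liminf_\nu\osc_{W'}f^\nu\geq2\delta$ for every cube $W'$.
    Let $g_i^\nu$ and $y^\nu$ be the corresponding ``outer'' functions and output vectors.
    Since $Z'$ is compact, the $y^\nu$ are uniformly bounded on $U$.
    Passing to a subsequence, we may assume that the finite limits
    \[
        \rho_i(W'):=\lim_\nu\osc_{W'}y_i^\nu
    \]
    exist for all $i\in[m]$ and all cubes $W'\subset U$.
    They are monotone in $W'$.
    By~\eqref{eq:chord}, and since $v_0$ is a combination of any $k$ other coordinates, there is $c>0$ such that
    \begin{equation}\label{eq:alive}
        \max_{i\in T}\rho_i(W')\geq c\quad\text{for all cubes $W'\subset U$ and all $T\subset[m]$ with $\abs{T}=k$}.
    \end{equation}

    Start with $W:=U$ and treat $i=1,\ldots,m$ in turn.
    If some cube $W'\subset W$ has $\lambda:=\inf_{W''\subset W'}\rho_i(W'')>0$, put $i$ into $\Lambda$ and replace $W$ by a cube $W''\subset W'$ with $(1-\varepsilon)\rho_i(W'')\leq\lambda$.
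    Otherwise do nothing.
    For the final cube $W$ write $\rho_i:=\rho_i(W)$. Then
    \begin{equation}\label{eq:stable}
        \rho_i(W')\geq(1-\varepsilon)\rho_i>0\quad\text{for all $i\in\Lambda$ and all cubes $W'\subset W$}.
    \end{equation}
    For $i\notin\Lambda$, every cube in $W$ contains cubes $W'$ with arbitrarily small $\rho_i(W')$.
    If there were $k$ such indices, a chain of $k$ nested cubes would contradict~\eqref{eq:alive}.
    So $\abs{\Lambda}\geq m-k+1$.
    Put
    \[
        V:=\{(v_i/\rho_i)_{i\in\Lambda} : (v_0,v)\in V_0\}.
    \]

    \emph{Step 3: signs.}
    Let $S\subset\Lambda$ and $\Phi_S(W)\supset\prod_{i\in S}J_i$, where the $J_i$ are non-empty open intervals.
    For $i\in S$, the set $W\cap\Phi_i^{-1}(J_i)$ contains a cube.
    By~\eqref{eq:stable}, for large $\nu$ we have
    \[
        \osc_{J_i}g_i^\nu>(1-2\varepsilon)\rho_i\quad(i\in S),\qquad
        \osc_Wy_i^\nu<(1+\varepsilon)\rho_i\quad(i\in\Lambda).
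    \]
    Fix such $\nu$.
    For $i\in S$ choose $b_i,b_i'\in J_i$ with $\sigma_i\bigl(g_i^\nu(b_i)-g_i^\nu(b_i')\bigr)>(1-2\varepsilon)\rho_i$.
    There are $x,x'\in W$ with $\Phi_S(x)=b$ and $\Phi_S(x')=b'$.
    Now~\eqref{eq:chord} gives $v\in V$ with $\abs{v}_\infty\leq(1+\varepsilon)^2$ and $\sigma_iv_i\geq(1-\varepsilon)(1-2\varepsilon)$ for $i\in S$.
    Divide $v$ by $(1+\varepsilon)^2$.
\end{proof}

Fix a cube $W$.
Call a set $S\subset[m]$ with $\abs{S}\leq n$ \emph{good} if the set
\[
    G_S:=\bigl\{b\in\R^S : \dim\bigl(W\cap\Phi_S^{-1}(b)\bigr)\geq n-\abs{S}\bigr\}
\]
is not meagre in $\R^S$.
Here $\dim$ is the topological dimension, and $\dim\varnothing=-1$.
The empty set is good, since $\R^\varnothing$ is a point.
If $S$ is good, then the compact set $\Phi_S(W)\supset G_S$ has non-empty interior.

We use the Cantor manifold theorem \cite[Chapter~VI]{HW}: a compact metric space of finite dimension $d\geq1$ contains a $d$-dimensional continuum that no closed subset of dimension at most $d-2$ disconnects.
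Dimension theory was brought to lower bounds for superpositions by Sternfeld \cite{Sternfeld85}.

\begin{lemma}\label{l:good}
    If $S$ is good and $\abs{S}<n$, then $S\cup\{i\}$ is good for at least $m-k+1$ indices $i\notin S$.
\end{lemma}

\begin{proof}
    For $b\in G_S$, let $X_b\subset W\cap\Phi_S^{-1}(b)$ be a continuum given by the Cantor manifold theorem.
    Let $H_b\supset S$ be the set of all $i$ such that $\Phi_i$ is constant on $X_b$.
    By~\eqref{eq:injective}, $\abs{H_b}\leq k-1$.
    For $i\notin H_b$ choose a non-empty open interval $J_{b,i}\subset\Phi_i(X_b)$ with rational ends.
    For $c\in J_{b,i}$, the set $X_b\cap\Phi_i^{-1}(c)$ disconnects $X_b$, so its dimension is at least $n-\abs{S}-1$.
    That is, $(b,c)\in G_{S\cup\{i\}}$.

    The data $H_b$, $(J_{b,i})_i$ take countably many values, so they have a common value $H$, $(J_i)_i$ on a non-meagre set $G\subset G_S$.
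    For $i\notin H$, the set $G_{S\cup\{i\}}$ contains $G\times J_i$, which is not meagre by the Kuratowski--Ulam theorem \cite[Chapter~15]{Oxtoby}.
\end{proof}

It remains to compare volumes.
We use a probabilistic variant of the argument of Linial and Novik \cite{LN}, since not all sets of indices need be good.

Apply Lemma~\ref{l:model} with $\kappa=3/4$.
Give $V$ the norm $\abs{\cdot}_\infty$, and let $e_i\in V^*$, $i\in\Lambda$, be the coordinate functionals; they lie in the unit ball of the dual norm $\abs{\cdot}_*$.
Put $p:=\lfloor n/2\rfloor\geq n/3$.
We claim that
\begin{equation}\label{eq:count}
    \abs{\Lambda}\leq16k\cdot81^{k/p}.
\end{equation}
We may assume that $\eta:=k/\abs{\Lambda}\leq1$.
Choose $i_1,\ldots,i_{2p}\in\Lambda$ uniformly and independently, and put
\[
    \zeta:=\frac1p\sum_{l\leq p}e_{i_l},\qquad\zeta':=\frac1p\sum_{l>p}e_{i_l}.
\]
The unit ball of $V^*$ has a $1/4$-net of at most $9^k$ points, so it splits into at most $9^k$ sets of diameter at most $1/2$.
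Since $\zeta$ and $\zeta'$ are independent and identically distributed, the Cauchy--Schwarz inequality shows that they fall into the same set with probability at least $9^{-k}$.

On the other hand, start with $S=\varnothing$ and go through $l=1,\ldots,2p$.
If $i_l\notin S$ and $S\cup\{i_l\}$ is good, add $i_l$ to $S$; otherwise call the step a failure.
By Lemma~\ref{l:good}, whatever happened before, a step fails with probability at most $\eta$.
So the probability of more than $p/2$ failures is at most $2^{2p}\eta^{p/2}$.
Suppose that there are at most $p/2$ failures.
Give an index added at step $l$ the sign $+1$ if $l\leq p$, and $-1$ otherwise.
Evaluating $\zeta-\zeta'$ at the vector given by Lemma~\ref{l:model} for the final set $S$ and these signs, we get
\[
    \abs{\zeta-\zeta'}_*\geq\frac1p\Bigl(\frac34\cdot\frac{3p}2-\frac p2\Bigr)=\frac58>\frac12.
\]
Hence $9^{-k}\leq(16\eta)^{p/2}$, which is~\eqref{eq:count}.
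Thus $m\leq17k\cdot81^{3k/n}$.
Since $k\geq n$,
\[
    \ln\frac mn\leq\ln17+\ln\frac kn+\frac{3k}{n}\ln81\leq(\ln17+3\ln81)\frac kn<\frac{17k}n.
\]

Now let $n=2$, and apply Lemma~\ref{l:model} with any $\kappa<1$.
Here we follow Danzer and Gr\"unbaum \cite{DG}.
By Lemma~\ref{l:good}, at least $m-2k$ indices of $\Lambda$ form good singletons, and each of them forms a good pair with all but fewer than $k$ indices, itself being among the exceptions.
A greedy choice gives $\Gamma\subset\Lambda$ with $\abs{\Gamma}\geq(m-2k)/k$, all of whose subsets of size one or two are good.
By Lemma~\ref{l:model}, the $2\abs{\Gamma}$ points $\pm e_i$, $i\in\Gamma$, are at mutual distances at least $2\kappa$.
Their convex hull $\Pi$ has diameter at most $2$.
So for $0<\tau<\kappa/(1+\kappa)$ the sets $\pm(1-\tau)e_i+\tau\Pi$ are pairwise disjoint subsets of $\Pi$.
Comparing volumes in the span of $\Pi$, we get $2(m-2k)/k\leq2\abs{\Gamma}\leq\tau^{-k}$.
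Let $\kappa\to1$ and $\tau\to1/2$ to obtain $m\leq k(2^{k-1}+2)$. \qed

\section{Proofs of Theorem~\ref{t:main} and Corollary~\ref{c:vector}}\label{s:main}

We begin with the ``decoder''.

\begin{lemma}\label{l:decoder}
    Let $2s<m$, and let $\ell$ be a linear form on a subspace $V\subset\R^m$ that vanishes on all $2s$-sparse vectors of $V$.
    There is a continuous piecewise linear $D\colon\R^m\to\R$ such that $D(z)=\ell(v)$ whenever $v\in V$ and $z-v$ is $s$-sparse.
\end{lemma}

\begin{proof}
    For each $H\subset[m]$ with $\abs{H}\leq2s$, the form $\ell$ extends to a linear form $\ell_H$ on $\R^m$ that does not involve the coordinates from $H$.
    Put
    \[
        D(z):=\min_{\abs{H}=s}\ \max_{\abs{H'}=s}\ \ell_{H\cup H'}(z).
    \]
    Let $z-v$ vanish outside $H_0$, where $\abs{H_0}=s$.
    The choice $H=H_0$ gives $D(z)\leq\ell(v)$, and the choice $H'=H_0$ gives $D(z)\geq\ell(v)$.
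\end{proof}

We need two known results on spread subspaces.
By the Garnaev--Gluskin theorem \cite{GG}, in the form of \cite[Lemma~4.1]{LN}, there is an absolute constant $c_0>0$ such that $\R^m$ contains an $n$-spread subspace of codimension $h$ whenever $1\leq h<m$ and $n\leq c_0h/(1+\ln(m/h))$.
Taking $h=\lceil\max(3,3/c_0)\,n\ln(2+d/n)\rceil$ and $m=d+h$, we obtain the first result.
\begin{enumerate}
    \item[(S1)] For each $d\geq1$ there is an $n$-spread subspace of dimension $d$ and codimension $O\bigl(n\ln(2+d/n)\bigr)$.
\end{enumerate}
Novik \cite{Novik} constructed $2$-neighbourly centrally symmetric $h$-polytopes with $2^{h-1}+2$ vertices.
Intersecting the corresponding $2$-spread subspace with a coordinate subspace, and passing to a subspace if necessary, we obtain the second.
\begin{enumerate}
    \item[(S2)] If $h<m\leq2^{h-2}+1$, then $\R^m$ contains a $2$-spread subspace of codimension $h$.
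\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{t:main}]
    Suppose that $\R^m$ contains an $n$-spread subspace of dimension $2s+1$.
    Theorem~\ref{t:code} gives an MDS code of dimension $m-2s$, and such a code has no non-zero $2s$-sparse vectors.
    An $s$-sparse translation changes at most $s$ coordinates of the output vector.
    So Lemma~\ref{l:decoder} with $\ell(v)=\sum_iv_i$ gives~\eqref{eq:tolerant}.
    The general upper bound now follows from (S1) with $d=2s+1$.
    For $n=2$ and large $s$, (S2) with $h=\lceil\log_2s\rceil+4$ gives $M(2,s)\leq2s+\log_2s+6$.

    Conversely, let $m=M(n,s)$ and $k=m-2s$.
    By Theorem~\ref{t:lower}, $m\geq n+2s$, and
    \[
        \ln\Bigl(2+\frac sn\Bigr)\leq\ln2+\ln\frac mn\leq\frac{18k}n.
    \]
    For $n=2$, the inequalities $2s\leq k(2^{k-1}+2)$ and $k\leq\log_2s+6$ give $k\geq\log_2s-\log_2\log_2s-O(1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:vector}]
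    For the upper bound, let the rows of $A$ be a basis of the subspace from (S1), and apply Lemma~\ref{l:iteration} to any continuous $Y$ with $AY=F$.

    Conversely, suppose that every $F$ is represented.
    Then $A$ has rank $d$.
    Also $m>d$: otherwise $A$ is invertible, every continuous function has the form $g_1\circ\Phi_1$, and $\Phi_1$ embeds $I^n$ into $\R$.
    Put $s:=\lfloor(d-1)/2\rfloor$, and choose $b\in\R^d$ outside the span of any $2s$ columns of $A$.
    On $V:=A^{-1}(\R b)$ define $\ell$ by $Av=\ell(v)b$.
    This form vanishes on the $2s$-sparse vectors of $V$.
    Representing $F=fb$ and using Lemma~\ref{l:decoder}, we get $m\geq M(n,s)$.
    Since $2+d/n\leq(2+s/n)^2$,
    \[
        3(m-d)\geq m-d+2\geq m-2s\geq\frac n{36}\ln\Bigl(2+\frac dn\Bigr).\qedhere
    \]
\end{proof}

\section{Proof of Theorem~\ref{t:smooth}}\label{s:smooth}

We write better and better information about $f(x)$ into the successive digits of the output vector.
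At each level, the at most $n$ neurons whose red solids miss $x$ are treated as further errors.
The information is protected by a system of phases, as in Chinese remainder codes and grid codes \cite{SF}.

\begin{lemma}\label{l:phases}
    There are $B\geq200$ and $\lambda\in\R^m$ with the following property, where $Q:=B^{r+1/2}$.
    If $1\leq\abs{a}\leq Q$, then $\dist(\lambda_ia,\Z)\leq5/B$ for at most $r$ indices $i$.
\end{lemma}

\begin{proof}
    Choose the $\lambda_i$ independently and uniformly in $[10/B,20/B]$.
    We may assume $a>0$.
    For $1\leq a\leq B/40$ we have $\lambda_ia\in[10/B,1/2]$, so no index satisfies the inequality.
    For $B/40<a\leq Q$, the integer $l:=\lfloor a\rfloor$ lies in $[B/50,Q]$, and the inequality implies $\dist(\lambda_il,\Z)\leq25/B$.
    Since $\lambda_il$ is uniform on a segment of length at least $1/5$, the latter event has probability at most $550/B$.
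    Hence the property fails with probability at most $Q\binom m{r+1}(550/B)^{r+1}$, which is less than $1$ for large $B$.
\end{proof}

For $(a,z)\in\R\times\R^m$ consider the conditions
\begin{align*}
    (C_0)\qquad&\abs{z_i-3a}\leq1,\\
    (C_\nu)\qquad&\dist(B^\nu z_i-Q^\nu\lambda_ia,\Z)\leq2/B\qquad(\nu\geq1).
\end{align*}
Let $\Omega$ be the set of pairs for which each condition holds for all but at most $n+s$ indices $i$; the exceptional indices may depend on $\nu$.
The set $\Omega$ is closed.

\begin{lemma}\label{l:whitney}
    There is $D\in C^r(\R^m)$ such that $D(z)=a$ for all $(a,z)\in\Omega$.
\end{lemma}

\begin{proof}
    Let $(a,z),(a',z')\in\Omega$ and $\abs{z-z'}_\infty\leq B^{-N-1}$ for an integer $N\geq0$.
    We show by induction that $\abs{a-a'}\leq Q^{-\nu}$ for $0\leq\nu\leq N$.
    For each $\nu$, at least $m-2(n+s)=r+1$ indices satisfy $(C_\nu)$ for both pairs.
    For $\nu=0$, one such index gives $3\abs{a-a'}\leq3$.
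    For $1\leq\nu\leq N$, each of them satisfies
    \[
        \dist\bigl(\lambda_iQ^\nu(a-a'),\Z\bigr)\leq4/B+B^{\nu-N-1}\leq5/B.
    \]
    By the induction hypothesis $Q^\nu\abs{a-a'}\leq Q$, so Lemma~\ref{l:phases} gives $Q^\nu\abs{a-a'}<1$.

    Thus $\Omega$ is the graph of a function $a=D(z)$ on a set $\Omega'\subset\R^m$, and
    \[
        \abs{D(z)-D(z')}\leq Q^2\abs{z-z'}_\infty^{r+1/2}\quad\text{whenever}\quad\abs{z-z'}_\infty\leq1/B.
    \]
    The set $\Omega'$ is closed, because $(C_0)$ bounds $a$ in terms of $z$.
    The last inequality shows that $D$, together with zero derivatives of orders $1,\ldots,r$, is a Whitney jet of order $r$ on $\Omega'$.
    By Whitney's extension theorem \cite{Whitney34} (Tietze's, if $r=0$), it extends to a $C^r$ function on $\R^m$.
\end{proof}

Take a separating matrix with pairwise disjoint segments $\Phi_i(I^n)$, and fix $f$.
We construct $g_i=\sum_{\nu\geq0}g_{i,\nu}$ with $\norm{g_{i,\nu}}\leq B^{-\nu}/2$ for $\nu\geq1$.

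Choose an admissible step such that $3f$ varies by at most $1/2$ on red solids.
Let $g_{i,0}$ be a continuous function equal to $3f(x_R)$ on $\Phi_i(R)$ for each red solid $R$ of rank $i$.
For $\nu\geq1$, choose an admissible step such that each of the continuous functions
\[
    H_i:=Q^\nu\lambda_if-B^\nu\sum_{\mu<\nu}g_{i,\mu}\circ\Phi_i
\]
varies by at most $1/B$ on red solids.
For each red solid $R$ of rank $i$, let $B^\nu g_{i,\nu}$ be equal on $\Phi_i(R)$ to the number from $[-1/2,1/2)$ that is congruent to $H_i(x_R)$ modulo $1$.
Extend it continuously with values in $[-1/2,1/2]$.

For every $\nu\geq0$, the tail satisfies
\[
    B^\nu\sum_{\mu>\nu}\norm{g_{i,\mu}}\leq\frac1{2(B-1)}\leq\frac1B.
\]
So $(f(x),y(x))$ satisfies $(C_\nu)$ for every $i$ such that $x$ lies in a red solid of rank $i$ of the $\nu$-th stage.
This leaves at most $n$ exceptions.
Hence $(f(x),z)\in\Omega$ whenever $z-y(x)$ is $s$-sparse, and Lemma~\ref{l:whitney} gives $D(z)=f(x)$.
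Gluing the $g_i$ into one function as in Section~\ref{s:code} completes the proof. \qed

\section{Proof of Theorem~\ref{t:generic}}\label{s:generic}

Call an ``inner'' matrix \emph{crossing} if there are segments $J_1,\ldots,J_m$ and pairwise disjoint closed sets $X_{S,b}\subset I^n$, indexed by the $n$-element sets $S\subset[m]$ and by $b\in\{0,\ldots,m\}$, such that
\[
    \Phi_S(X_{S,b})\supset\prod_{i\in S}J_i
    \quad\text{and}\quad
    \Phi_i(X_{S,b})\subset J_i\quad\text{for}\quad i\notin S.
\]

\begin{lemma}\label{l:crossing}
    The set of crossing matrices contains an open dense set.
\end{lemma}

\begin{proof}
    Let $\phi^0$ and $\varepsilon>0$ be given.
    Choose pairwise disjoint non-degenerate segments $I_{S,b}\subset I$ on which the entries of $\phi^0$ are within $\varepsilon$ of those of $\phi^0(0)$.
    For $S=\{i_1<\ldots<i_n\}$, define $\phi^1$ on $I_{S,b}$ as follows.
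    Each entry $\phi^1_{j,i_j}$ grows linearly from $\phi^0_{j,i_j}(0)-2\varepsilon$ to $\phi^0_{j,i_j}(0)+2\varepsilon$, and all other entries are equal to those of $\phi^0(0)$.
    Extend $\phi^1$ to $I$, keeping it entrywise within $3\varepsilon$ of $\phi^0$.

    Put $X_{S,b}:=I_{S,b}^n$ and $J_i:=[\Phi_i^0(0)-\varepsilon,\Phi_i^0(0)+\varepsilon]$.
    Let $\phi$ be entrywise closer than $\varepsilon/n$ to $\phi^1$.
    Then $\Phi_i(X_{S,b})\subset J_i$ for $i\notin S$.
    Of the two facets of $X_{S,b}$ orthogonal to the $j$-th axis, $\Phi_{i_j}$ maps one below $J_{i_j}$ and the other above it.
    The Poincar\'e--Miranda theorem gives $\Phi_S(X_{S,b})\supset\prod_{i\in S}J_i$.
\end{proof}

By Lemmas~\ref{l:separating} and~\ref{l:crossing}, it suffices to prove the theorem for a matrix that is both separating and crossing.
The ``if'' part of (a) follows from Lemma~\ref{l:iteration}, since the column factors can be absorbed into the $g_i$.
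The ``if'' part of (b) was proved in Section~\ref{s:code}.
For the converses, given ``outer'' functions, put
\[
    w_i:=\osc_{J_i}g_i,\qquad\Delta_S(u):=\sum_{i\notin S}w_i\abs{u_i}-\sum_{i\in S}w_i\abs{u_i}.
\]

\begin{lemma}\label{l:gap}
    If $\langle u,y\rangle$ takes constant values $c$ on $X_{S,b}$ and $c'$ on $X_{S,b'}$, then $\Delta_S(u)\geq\abs{c-c'}$.
\end{lemma}

\begin{proof}
    We may assume $c\leq c'$.
    Since the matrix is crossing, there are $x\in X_{S,b}$ and $x'\in X_{S,b'}$ with $u_i(y_i(x)-y_i(x'))=w_i\abs{u_i}$ for all $i\in S$.
    For $i\notin S$ we have $\abs{y_i(x)-y_i(x')}\leq w_i$.
    Summing over $i$ gives $c-c'\geq-\Delta_S(u)$.
\end{proof}

Suppose that $\Delta_S>0$ on $K\setminus\{0\}$ for a non-zero subspace $K$ and all $n$-element sets $S$.
By compactness, this stays true after all $w_i$ are slightly increased.
Then they are positive, and $\{(w_iu_i)_i : u\in K\}$ is an $n$-spread subspace of the same dimension.
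So in each case it remains to prove this positivity for the appropriate $K$.

(a) Let $K$ be the row space of $A$.
Represent a continuous map $F$ that vanishes on all $X_{S,0}$ and equals the $b$-th column of $A$ on all $X_{S,b}$, $b\in[m]$.
For $u\in K$, the function $\langle u,y\rangle$ equals $0$ on $X_{S,0}$ and $u_b$ on $X_{S,b}$.
By Lemma~\ref{l:gap}, $\Delta_S(u)\geq\abs{u}_\infty$.

(b) Represent a continuous function $f$ equal to $0$ on all $X_{S,0}$ and to $1$ on all $X_{S,1}$.
Since $f\neq0$, the vector $\one=(1,\ldots,1)$ is not in $V^\perp$.
So $K:=V^\perp+\R\one$ has codimension $k-1$.
For $u\in V^\perp+c\one$ we have $\langle u,y\rangle=cf$, whence $\Delta_S(u)\geq\abs{c}$.
Suppose that $\Delta_S(u)=0$ for some non-zero $u\in K$.
Then $u\in V^\perp$.
Any $k$ coordinates form a basis of $V^*$.
Hence $u$ has more than $k$ non-zero coordinates, and some $a\in V^\perp+\one$ is supported on them.
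The function $c\mapsto\Delta_S(u+ca)$ is then linear near $0$ and is at least $\abs{c}$, which is impossible. \qed

\section{Discussion of the results}\label{s:discuss}

Both of our changes to the setting of Theorem~\ref{t:dz} are forced.
If~\eqref{eq:tolerant} holds for all $t\in[-C,C]^m$, then the choice $t=\Phi(x')-\Phi(x)$ shows that $f$ is locally constant, whatever the ``decoder''.
If $C$ exceeds the diameter of $\Phi(I^n)$, the same choice forces an error of at least half the oscillation of $f$.
And if $D$ is the plain sum, then tolerating one fault makes every $g_i$ constant.

The ``decoders'' of Lemmas~\ref{l:decoder} and~\ref{l:whitney} correct \emph{arbitrary} changes of $s$ coordinates of the output vector.
So the faults may also occur in the ``inner'' or ``outer'' functions of $s$ neurons, and they may depend on $x$ and $f$.
Only the ``decoder'' is assumed to be reliable.
Bounded noise can be present at the same time.
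The ``decoder'' of Lemma~\ref{l:decoder} is Lipschitz in the max-metric, say with constant $L$.
If all but $s$ coordinates of $t$ lie in $[-C,C]$, then the error is at most $L\omega_g(C)$, and nothing in the construction depends on $C$.
We have no quantitative estimate of $\omega_g$.

The logarithm in Theorem~\ref{t:main} is the cost of asking for exactness and tameness together.
Without exactness, $2n+2s+1$ neurons and the median give any prescribed accuracy: put $g_i=f(x_R)$ on the images of small red solids.
(Medians of shifted approximations are also used for ReLU networks; see \cite{Nagler}.)
Without tameness, Theorem~\ref{t:smooth} applies.
For $r\geq1$, its ``decoder'' is non-constant on a connected set of critical points, like Whitney's example \cite{Whitney35}.

Fitting a tame ``decoder'' to the target does not help.
Semialgebraic functions on $\R^m$ fall into countably many tame families.
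So, for any hidden layer of a width that violates the bounds of Theorem~\ref{t:lower}, a generic continuous function has no $s$-tolerant representation with any semialgebraic ``decoder''.

Theorem~\ref{t:generic} places the number $2n+1$ at the beginning of a sequence.
An $n$-spread line exists in $\R^m$ exactly when $m\geq2n+1$, which for generic matrices recovers the threshold of Kolmogorov and Sternfeld.
McMullen and Shephard \cite{MS} proved that a centrally symmetric $h$-polytope with at least $2(h+2)$ vertices is at most $\lfloor(h+1)/3\rfloor$-neighbourly.
So an $n$-spread plane requires $m\geq3n+1$.
For generic ``inner'' matrices, therefore, a second linear output, or an MDS code that repairs one erased summand, already costs at least $n$ extra neurons.

\section{Conclusion and further research}\label{s:concl}

A Kolmogorov--Arnold representation can be kept exact under unknown and unbounded translations of $s$ neurons.
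With a tame ``decoder'' this takes $2s+\Theta\bigl(n\log(2+s/n)\bigr)$ neurons, and linear codes attain this order.
With a continuous ``decoder'', $2s+2n+1$ neurons are enough.

Several questions are left open.
The exact criterion of Theorem~\ref{t:generic} is proved for generic matrices, while for arbitrary ones Theorem~\ref{t:lower} loses a constant factor in $m-2s$.
Is $M(n,s)$ equal to the least $m$ for which $\R^m$ contains an $n$-spread subspace of dimension $2s+1$?
Next, each derivative of the ``decoder'' costs one neuron in Theorem~\ref{t:smooth}, and we do not know whether this rate is necessary.
Lastly, our ``inner'' matrices come from the Baire theorem.
Explicit matrices, together with bounds on $\omega_g$ for Lipschitz targets, would make the tolerance to combined sparse and bounded noise quantitative.

\end{document}
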